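# On the Number of Symmetric Solutions Left by Lex-Leader Constraints for Row and Column Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row and column symmetry is usually broken by posting a few lex-leader constraints, as in DoubleLex and SnakeLex. Katsirelos, Narodytska and Walsh showed that both methods can leave many solutions in one symmetry class. We determine how much can be gained on $n$ by $n$ matrices by posting more such constraints, or by ordering the variables differently. On the positive side, for every $\varepsilon>0$, an explicit polynomial set of lex-leader constraints leaves at most $(n!)^{\varepsilon}$ solutions per class for large $n$. On the negative side, for every variable ordering, every polynomial set of lex-leader constraints leaves $(n!)^{\Omega(1)}$ solutions in some class of 0/1 matrices. The exponents match up to a constant factor: for large $n$ and $1\le c\le \log n/\log\log n$, the best choice of $n^c$ constraints leaves $(n!)^{\Theta(1/c)}$ solutions in its worst class. No complexity assumption is used.

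## 1 Introduction

A matrix model with $n$ interchangeable rows and $n$ interchangeable columns has $(n!)^2$ symmetries. The lex-leader method [3] can therefore be applied to only a few of them. Katsirelos, Narodytska and Walsh [9] studied what this omission costs. They proved that DoubleLex [4,13] can leave $n!$ symmetric solutions in a $2n$ by $2n$ matrix, and that SnakeLex [5] can leave exponentially many. Each of their examples is tailored to one variable ordering and one set of symmetries. Would a better choice avoid the problem?

We give a tight answer in terms of the number of constraints. Breaking all symmetries that move a bounded number of rows and columns reduces the worst case from $(n!)^{1-o(1)}$, its value for DoubleLex, to an arbitrarily small power of $n!$. However, whatever the variable ordering, no polynomial set of lex-leader constraints reaches $(n!)^{o(1)}$. For fixed $c\ge1$, the best exponent attainable with $n^c$ constraints is $\Theta(1/c)$. The same trade-off governs the complete algorithm of [9] when it may try only $n^c$ row permutations.

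## 2 Formal background

We consider $n$ by $n$ matrices over a totally ordered domain. A *symmetry* $g$ consists of a permutation of the row indices and a permutation of the column indices. We write $X^g$ for the matrix with entries $X_{g(i),g(j)}$, so that $(X^g)^h=X^{gh}$. The matrices $X^g$ form the *class* of $X$.

A *variable ordering* is any linear order on the $n^2$ cells. We write $X\le Y$ if $X$ is lexicographically at most $Y$ when both are read in this order. The *row-wise* ordering reads the rows in turn from left to right. The *lex-leader constraint* of $g$ is $X\le X^g$. A set $S$ of symmetries *leaves* $X$ if $X\le X^g$ for all $g\in S$. The least matrix of a class is always left. Following Huang and Lee [8], the *maximum residue* of $S$ is the largest number of matrices that it leaves in one class. DoubleLex uses the row-wise ordering and the swaps of two neighbouring rows or columns. Logarithms are to base 2.

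**Running example:** *Let $\ell=\lceil\log n\rceil$, and let $J_m$ be the $m$ by $m$ matrix with ones on the antidiagonal and zeroes elsewhere. We take the example of [9] with unequal blocks:*
$$\begin{pmatrix}0&J_{n-\ell}\\ J_\ell&C\end{pmatrix}.$$
*Here $C$ is a 0/1 matrix with distinct columns. The rows and columns of the whole matrix are sorted whatever $C$ is. Reordering the columns of $C$ gives a symmetric matrix, since a row permutation restores $J_{n-\ell}$. Hence DoubleLex leaves at least $(n-\ell)!=(n!)^{1-o(1)}$ solutions in this class. It never leaves more than $n!$ [8].*

We use Hoeffding's inequality [6] in the following form. Let $Z=\sum a_i\xi_i$, where the $\xi_i$ are independent 0/1 random variables, $0\le a_i\le a$ and $\sum a_i=N$. Then for $\delta>0$,
$$\Pr[Z\le \mathbb E Z-\delta N]\le\exp(-2\delta^2N/a).$$

## 3 Moving few rows and columns

Let LocalLex$_k$ consist of the row-wise lex-leader constraints of all symmetries that move at most $2k$ rows and columns in total. There are at most $(2n)^{2k}$ of these.

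**Running example:** *LocalLex$_2$ can exchange two columns of $C$ together with their two rows in $J_{n-\ell}$. It therefore sorts the columns of $C$, and leaves at most one of the $(n-\ell)!$ matrices above.*

Our first result is that such exchanges are effective in every class.

**Theorem 1.** *For every domain and all $k\ge2$, the maximum residue of LocalLex$_k$ on $n$ by $n$ matrices is at most $n^{4n/k}(2k)^{5n}$.*

The bound is trivial for $n\le2k$, so assume $n>2k$. Fix a matrix $R$ in the class. In this section, "row" and "column" refer to $R$. We view a symmetry $\lambda$ as an arrangement that puts row or column $\lambda(i)$ at *position* $i$.

We give each arrangement a short sketch. We then show that if two arrangements have the same sketch but give different matrices, the larger matrix violates LocalLex$_k$.

### 3.1 Scanning the rows

We use partitions of the columns in which every part is a singleton or has more than $2k$ elements. Columns in the large parts are *live*. A row $a$ is *light* for such a partition $\Pi$ if changing at most $k$ of its entries makes it constant on each part. It then has a strict majority value on each part, called its *background* there.

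Let $D_\Pi(a)$ be the set of columns where $a$ differs from its background. It consists of at most $k$ live columns. If $\Pi$ is refined to another such partition, then $a$ stays light, and $D_\Pi(a)$ loses exactly those columns that cease to be live.

The *scan* of $\lambda$ maintains a partition $\Pi$, initially with one part, and a bipartite graph on the rows and columns, initially without edges. It treats the rows $a=\lambda(1),\dots,\lambda(n)$ in turn.

1. Suppose $a$ is light, and joining it to all of $D_\Pi(a)$ puts it in a component with at most $k$ vertices. Add these edges.
2. Suppose $a$ is light, but this component would be larger. Add no edges. Let $U$ be the set of live columns in the components that meet $D_\Pi(a)$, and make each column of $U$ a singleton.
3. Suppose $a$ is not light. Split every part according to the values of $a$.

After step 2 or 3, break each part of size between 2 and $2k$ into singletons. These small parts and the sets $U$ are called *batches*. A batch has at most $k^2$ columns, and no column is in two batches.

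Rows treated by step 1 are *ordinary*, and the others are *pinned*. Let $\Pi_0$ be the initial partition, $\Pi_l$ the partition after the $l$th pinned row, and $\Gamma$ the final graph. The first $l$ pinned rows are constant on each part of $\Pi_l$.

**Lemma 1.** *At most $4n/k$ rows are pinned.*

**Proof:** The components involved in step 2 have at least $k$ vertices in total. Afterwards they have no live column, so they never gain an edge and are never involved again. Thus step 2 occurs at most $2n/k$ times.

In step 3, select a largest subpart of each part. More than $k$ columns lie in unselected subparts, since $a$ is not light. If all unselected subparts have size at most $2k$, these columns cease to be live. This happens at most $n/k$ times. Otherwise some large part has two large subparts. The large parts that ever occur form a tree under inclusion, whose leaves are disjoint. The tree therefore has at most $n/(2k)$ leaves, and fewer branching nodes. □

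### 3.2 Sketches

The sketch of $\lambda$ has five items. The first four are as follows, where ranks are by position.

- (S1) The pinned rows and their positions.
- (S2) The degree in $\Gamma$ of each ordinary row.
- (S3) The rank of each row among the rows of its component of $\Gamma$, and likewise for each column.
- (S4) The rank of each column in its batch, or 1 if it is in none.

These have at most $2^nn^{4n/k}$, $k^n$, $k^{2n}$ and $k^{2n}$ possible values respectively.

**Lemma 2.** *Items (S1) and (S2) determine the partitions $\Pi_l$, the batches and $\Gamma$.*

**Proof:** For an ordinary row $a$, those sets $D_{\Pi_l}(a)$ that are defined are nested, and one of them is the neighbourhood of $a$. So any of them whose size equals the degree of $a$ is that neighbourhood.

Suppose we know $\Pi_0,\dots,\Pi_l$. This rule gives a subgraph $\Gamma'$ of $\Gamma$ that contains every edge added before the next pinned row $z$. If $z$ is not light for $\Pi_l$, we can carry out step 3. If it is light, the components involved in step 2 never change again. They are therefore components of both $\Gamma$ and $\Gamma'$, and we can carry out step 2. Either way we obtain $\Pi_{l+1}$ and its batches. Once all partitions are known, the rule gives $\Gamma$. □

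For an ordinary row $a$, let $K(a)$ be the vertex set of its component just after $a$ is scanned. A *piece* is a set $K(a)$ or a single column. The pieces are determined by $\Gamma$ and (S3), and (S3) orders the rows and the columns of each piece. Two pieces are nested or disjoint.

The components joined by $a$ are pieces, called the *children* of $K(a)$. Any piece that strictly contains a child of $K(a)$ contains $a$. Any piece that contains $a$ contains $K(a)$.

A piece is *$l$-ready* if each of its rows $a$ is light for $\Pi_l$ and is adjacent in $\Gamma$ to all of $D_{\Pi_l}(a)$. An $l$-ready piece is also $(l+1)$-ready. A piece formed while the partition is $\Pi_l$ is $l$-ready.

Two $l$-ready pieces are *$l$-similar* if there is an order-preserving bijection between them, taking rows to rows and columns to columns, that

- is an isomorphism of the induced subgraphs of $\Gamma$,
- preserves the entries of $R$ within the piece,
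- keeps each column in its part of $\Pi_l$, and
- takes each row to a row with the same background on every part of $\Pi_l$.

We call this bijection the *similarity*. It restricts to a similarity on each subpiece. Being $l$-similar is an equivalence relation on the $l$-ready pieces.

A row of an $l$-ready piece equals its background outside the piece. Hence, if a symmetry $f$ preserves each part of $\Pi_l$ and acts on a piece $K$ as an $l$-similarity, then
$$R_{f(a),f(b)}=R_{a,b}\quad\text{for every row }a\in K\text{ and every column }b.\tag{1}$$

**Lemma 3.** *If two pieces are $(l+1)$-similar and one is $l$-ready, then they are $l$-similar.*

**Proof:** Extend the similarity to a symmetry $f$ that preserves each part of $\Pi_{l+1}$, and hence of $\Pi_l$. Let $a$ be a row of the $l$-ready piece. By (1), $f(a)$ is light for $\Pi_l$, has the same backgrounds as $a$, and satisfies $D_{\Pi_l}(f(a))=f(D_{\Pi_l}(a))$. Also, $f$ maps the neighbours of $a$ to those of $f(a)$. So the other piece is $l$-ready, and the bijection is an $l$-similarity. □

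Two ordinary rows $a,a'$ have the same *$l$-type* if $K(a)$ and $K(a')$ are $l$-similar, or if neither is $l$-ready. By Lemma 3, each $l$-type is a union of $(l+1)$-types. Within each $l$-type, select one largest $(l+1)$-type by a fixed rule. The last item of the sketch is:

- (S5) For every $l$ and every unselected $(l+1)$-type, the number of its rows that precede the $(l+1)$th pinned row.

An unselected type has at most half the rows of the type it came from. So the unselected types with size in $[2^i,2^{i+1})$, over all $l$, are pairwise disjoint. Each of their counts needs $i+1$ bits. Given (S1)–(S4), item (S5) thus needs at most $n\sum_{i\ge0}(i+1)2^{-i}=4n$ bits. In total, there are at most $n^{4n/k}(2k)^{5n}$ sketches.

### 3.3 Exchanging pieces

Let $\lambda$ and $\mu$ have the same sketch, and suppose that $Y=R^\mu$ is smaller than $X=R^\lambda$. Let $(t,j)$ be the first cell where they differ. Let $l$ be the number of pinned positions before $t$. Below, "similar" means $l$-similar unless we say otherwise.

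A piece is *complete* for an arrangement if all its rows are at positions before $t$. In particular, single columns are complete. A maximal complete piece is *current*. Put $f=\lambda\mu^{-1}$, so that $\lambda=f\mu$.

**Lemma 4.** *The symmetry $f$ fixes the pinned rows and preserves each part of $\Pi_l$. It maps the complete pieces of $\mu$ bijectively to those of $\lambda$, acting on each as a similarity.*

**Proof:** The pinned rows are fixed by (S1). Since the first $t-1$ rows of $X$ and $Y$ agree, $R_{f(a),f(b)}=R_{a,b}$ for each row $a=\mu(i)$ with $i<t$ and every column $b$.

Run both scans through these positions. By Lemma 2 they have the same partitions and batches. We show by induction that $f$ preserves each part of the present partition $\Pi$, and maps the present graph of $\mu$ onto that of $\lambda$.

For an ordinary row $a$, this follows from $D_\Pi(f(a))=f(D_\Pi(a))$. A pinned row $a$ is fixed. So in step 2, $f$ preserves $D_\Pi(a)$ and therefore $U$, and in step 3 it preserves each subpart. It follows that $f$ preserves every new batch. By (S4), both arrangements order a batch in the same way, so $f$ fixes it pointwise. This completes the induction.

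Complete pieces therefore correspond under $f$. The correspondence preserves order by (S3), and it preserves entries and backgrounds by the identity above. □

Call a symmetry $h$ *faithful* if it fixes the pinned rows, preserves each part of $\Pi_l$, and acts as a similarity on each current piece of $\mu$. We call the resulting pieces the *images* of $h$. Thus $f$ is faithful, and its images are the current pieces of $\lambda$.

If $h$ is faithful, then $R^{h\mu}$ has the same first $t-1$ rows as $Y$. For ordinary rows this is (1). The pinned rows concerned are constant on the parts of $\Pi_l$.

**Lemma 5.** *Let $h$ be faithful with an image $K$. Let $K'$ be similar to $K$ and not strictly contained in any image of $h$. Let $\tau$ exchange $K$ and $K'$ by the similarity and fix everything else. Then $\tau h$ is faithful.*

**Proof:** The two pieces have the same size, so they are equal or disjoint. Hence $\tau$ is well defined. It preserves parts and fixes pinned rows. Every image equals $K$, lies inside $K'$, or is disjoint from both. In each case $\tau$ acts on it as a similarity. □

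**Proof of Theorem 1:** It suffices to obtain a matrix smaller than $X$ by changing $\lambda$ in at most $2k$ positions. Then LocalLex$_k$ leaves at most one matrix per sketch.

*Case 1: position $t$ holds an ordinary row.* Let $y=\mu(t)$. The piece $K(y)$ is $l$-ready, and its children $L_1,\dots,L_m$ are current for $\mu$. By Lemma 4, both arrangements have equally many complete pieces similar to $K(y)$. As $K(y)$ is not complete for $\mu$, some similar piece $K(y')$ is not complete for $\lambda$. Hence $y'$ lies in no image of $f$. Let $L'_1,\dots,L'_m$ be the corresponding children of $K(y')$.

Start with $h=f$. For $i=1,\dots,m$, replace $h$ by $\tau h$, where $\tau$ exchanges $h(L_i)$ and $L'_i$. Each exchange fixes $y'$, so $y'$ stays outside all images. No image therefore strictly contains $L'_i$, and $h$ stays faithful by Lemma 5. The $i$th exchange does not disturb $h(L_{i'})=L'_{i'}$ for $i'<i$, since both exchanged pieces are disjoint from this one.

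Finally, exchange the rows $h(y)$ and $y'$. Neither is pinned or lies in an image, so $h$ stays faithful. Now $h$ acts on $K(y)$ as the similarity onto $K(y')$. By (1), the first $t$ rows of $R^{h\mu}$ are those of $Y$, so $R^{h\mu}<X$. At most $2|K(y)|\le2k$ rows and columns were moved.

*Case 2: position $t$ holds a pinned row $z$.* This is the same row in both arrangements. By Lemma 4, they place equally many rows of each $l$-type before position $t$. By (S5) and subtraction, the same is true of each $(l+1)$-type. So they have equally many complete pieces in each $(l+1)$-similarity class.

A complete piece is either current or a child of exactly one complete piece. Moreover, $(l+1)$-similar pieces have $(l+1)$-similar children. Hence the two arrangements also have equally many *current* pieces in each $(l+1)$-similarity class.

Let $L$ be the current piece of $\mu$ that contains the column $\mu(j)$, and suppose this is its $i$th column. A *candidate* is a piece that is similar to $L$ and on whose first $i$ columns $z$ has the same values as on those of $L$. Since $z$ is constant on the parts of $\Pi_{l+1}$, Lemma 3 shows that the candidates form a union of $(l+1)$-similarity classes. So $\lambda$ and $\mu$ have equally many current candidates.

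The matrices agree in row $t$ before position $j$. Thus $f$ gives a bijection between the current candidates of the two arrangements whose $i$th column lies before position $j$. The arrangement $\mu$ also has the candidate $L$, whose $i$th column is at position $j$. The arrangement $\lambda$ has no such candidate, because $X_{t,j}\ne Y_{t,j}$. Therefore $\lambda$ has a current candidate $K'$ whose $i$th column lies after position $j$.

Exchange $f(L)$ and $K'$, which moves at most $2k$ rows and columns. By Lemma 5, the first $t-1$ rows of $X$ are unchanged. Any column of these two pieces at a position before $j$ has rank less than $i$, and on these ranks $z$ has the same values in both pieces. So row $t$ is unchanged before position $j$. At position $j$, its entry becomes $Y_{t,j}<X_{t,j}$. □

## 4 Arbitrary orderings and symmetries

We might hope to beat LocalLex by using symmetries that move many rows, or by reading the matrix in a different order. Our second result rules out more than a constant factor gain in the exponent for polynomially many constraints.

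**Theorem 2.** *There are absolute constants $\alpha>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le c\le\sqrt n$. For every variable ordering, every set $S$ of at most $n^c$ symmetries leaves at least $(n!)^{\alpha/c}$ solutions in some class of $n$ by $n$ 0/1 matrices. For the row-wise ordering, it suffices that the symmetries in $S$ use at most $n^c$ different row permutations.*

**Running example:** *Repeat each row of the upper part $r$ times. To exchange two columns of $C$ without altering that part, we must now move $2r$ rows.*

We will similarly tie each of $\Omega(n/c)$ columns to $\Omega(c)$ rows. The ties are chosen at random, so that no member of $S$ moves the right rows together. The difficulty is that an arbitrary ordering may itself pull tied rows into positions that $S$ anticipates. We prevent this with an underlying matrix that holds groups of rows and columns in place. Throughout, $n$ is sufficiently large.

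### 4.1 Pools

Call the first $\lceil n^2/2\rceil$ cells *early* and the rest *late*. A column is *mixed* if it has at least $n/16$ cells of each kind.

**Lemma 6.** *After transposing the ordering and $S$ if necessary, at least $n/4$ columns are mixed. The row-wise ordering needs no transposition.*

**Proof:** Two independent random cells $(i,j)$ and $(i',j')$ differ in kind with probability at least $0.48$. One of them then differs from $(i',j)$. So, up to transposition, two random cells of a random column differ with probability at least $0.24$. This probability is at most $1/2$ in any column, and at most $1/8$ in a column that is not mixed. With fewer than $n/4$ mixed columns it would be at most $7/32<0.24$. In the row-wise ordering, every column is mixed. □

Put $p=\lfloor n^{1/20}\rfloor$, $w=100p$ and $q=\lfloor n/w\rfloor$. We partition the rows into *pools* of size $w$ and the columns into pools of size $p$, allowing one smaller pool on each side. The other pools are *full*. Pools need not be intervals. A *block* is the product of a row pool and a column pool.

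Let $X$ be constant on each block. A cell $e$ is *settled* if, whenever $X^g$ agrees with $X$ on all cells before $e$, the symmetry $g$ maps $e$ into its own block.

**Lemma 7.** *There are pools and a 0/1 matrix $X_0$, constant on each block, such that:*

- *(a) $X_0$ is the least matrix of its class;*
- *(b) all but $O(n^{7/4})$ cells are settled;*
- *(c) at least $n/8$ columns have at least $n/48$ early zeroes and at least $n/48$ late zeroes.*

**Proof:** Take any pools, and form $M$ by filling each block with an independent fair bit. For a symmetry $\lambda$, let $\bar\lambda(i)$ be the pool containing $\lambda(i)$, and let $\bar\lambda(e)$ be the block containing the image of the cell $e$. We show that, with probability $1-o(1)$, (b) and (c) hold for every $M^\lambda$, with its pools pulled back along $\lambda$. We can then take $X_0$ to be the least $M^\lambda$. Each union bound below is over $\exp(O(n\log n))$ choices.

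For (c), fix $\lambda$ and a set of at least $n/16$ mixed columns. They contain at least $n^2/256$ early cells. By Hoeffding's inequality, fewer than a third of these are zero with probability $\exp(-\Omega(n^2/w^2))$. By the union bound, for every $\lambda$ there are fewer than $n/16$ mixed columns in which fewer than a third of the early cells are zero. The same holds for late cells. This gives (c).

For (b), we use the following estimate. Fix $\lambda$, distinct cells $e_1,\dots,e_N$, and blocks $B_i\ne\bar\lambda(e_i)$. Then
$$\Pr\left[\#\{i: B_i\text{ and }\bar\lambda(e_i)\text{ get different bits}\}\le \frac{N}{8w^2}\right]\le\exp\left(-\frac{N}{16w^2}\right).\tag{2}$$
To see this, keep at least $N/w^2$ indices whose blocks $\bar\lambda(e_i)$ are distinct. The arcs from $\bar\lambda(e_i)$ to $B_i$ form a loopless digraph with out-degrees at most one. Deleting one arc from each cycle leaves a forest with at least $N/(2w^2)$ edges. The sums modulo 2 across the edges of a forest are independent fair bits, so Hoeffding's inequality gives (2).

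Put $d=\lceil n^{3/4}\rceil$ and $s=\lceil n^{5/4}\rceil$. Apply (2) to the first $s$ cells with $\bar\lambda(e)\neq\bar\mu(e)$, when there are that many. Since $s/w^2=\Omega(n^{1.15})$, the union bound gives:

- (i) For all $\lambda$ and $\mu$, any initial segment on which $M^\lambda$ and $M^\mu$ agree has fewer than $s$ cells with $\bar\lambda(e)\ne\bar\mu(e)$.

Call a cell *ripe* if at least $d$ cells of its column precede it. If row $i$ has at least $d$ ripe cells, let $E_i$ consist of the first $d$. Call such a row *ambiguous* for $\lambda$ if there is a row pool $P\ne\bar\lambda(i)$ such that $P\times\bar\lambda(j)$ and $\bar\lambda(i)\times\bar\lambda(j)$ get different bits for at most $s/d$ cells $(i,j)\in E_i$.

Any $d$ ambiguous rows give $d^2$ comparisons with at most $s$ differences. But $d^2/(8w^2)=\Omega(n^{1.4})$ exceeds $s$. So (2), with a union bound over $\lambda$, the rows and their pools $P$, gives:

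- (ii) Every $\lambda$ has fewer than $d$ ambiguous rows.

Now let $i$ be a row that is not ambiguous and for which $E_i$ exists. Let $e$ be a cell of row $i$ that follows all of $E_i$, and suppose $M^\mu$ agrees with $M^\lambda$ before $e$. Each $(i,j)\in E_i$ with $\bar\mu(j)\ne\bar\lambda(j)$ contributes at least $d$ cells of column $j$ to the count in (i). So there are at most $s/d$ such cells in $E_i$. At all its other cells, $\bar\mu(i)\times\bar\lambda(j)$ and $\bar\lambda(i)\times\bar\lambda(j)$ have the same bit. Since $i$ is not ambiguous, $\bar\mu(i)=\bar\lambda(i)$.

This argument covers every cell except those that are unripe, lie in an ambiguous row, or are among the first $d$ ripe cells of a row. There are at most $3dn$ exceptions. The same argument applies with rows and columns exchanged. Hence all but $6dn$ cells are settled. □

Fix these pools and $X_0$. A block is *clean* if it is zero in $X_0$, both its pools are full, and all its cells are settled. Let $H$ be the group of symmetries that preserve every pool. For each symmetry $g$, choose $\hat g\in H$ that agrees with $g$ on every row and column that $g$ keeps in its pool.

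The next lemma says that, whatever we write in the clean blocks, there is no gain in moving rows or columns out of their pools.

**Lemma 8.** *Let the 0/1 matrix $W$ differ from $X_0$ only in clean blocks. Then $W^{\hat g}\le W^g$ for every symmetry $g$. If these two matrices agree on all early cells, then $g$ maps every early cell of a clean block into that block.*

**Proof:** Note that $W$ is entrywise at least $X_0$. Let $e$ be the first cell where $X_0^g$ differs from $X_0$. By Lemma 7(a), $X_0$ has 0 and $X_0^g$ has 1 there.

Consider the cells up to and including $e$, or all cells if $e$ does not exist. Any of them in a clean block is settled, so $g$ maps it into that block, and $W^{\hat g}$ and $W^g$ agree on it. In particular, $e$ is not in a clean block. On each of the other cells considered, the entries satisfy $W^{\hat g}=X_0\le X_0^g\le W^g$, with strict inequality at $e$. This proves the first claim.

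If the two matrices agree on all early cells, then $e$ is late or does not exist. The second claim follows. □

### 4.2 Freezing columns

We need four further terms.

- A row is *good* if it has early cells in at least $4\log n$ clean blocks.
- A clean block is *usable* if all its early cells lie in good rows.
- A column is *fine* if it has at least $n/50$ early cells and at least $n/50$ late cells in usable blocks.
- A row pool $P$ is *rich* for a column $j$ in the pool $Q$ if $P\times Q$ is usable and has at least $p$ early cells in column $j$.

At most $4n\log n$ clean blocks are not usable, and the pools that are not full cover $O(wn)$ cells. By Lemma 7(b), only $O(n^{7/4}w^2)=o(n^2)$ zeroes of $X_0$ lie outside usable blocks. By Lemma 7(c), at least $n/10$ columns are fine.

For a fine column, the pools that are not rich account for at most $qp\le n/100$ of its early cells in usable blocks. So it has at least $n/(100w)\ge q/100$ rich pools.

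Put $r=\lceil16c\rceil$ and $u=\lfloor q/(600r)\rfloor$. Since $c\le\sqrt n$, we have $ur\ge q/1200$. Call the $u$ full column pools with the most fine columns *centres*. Together they contain at least $up/10$ fine columns. We give each full row pool a role: it is a *guard*, it is *free*, or it is *tied* to one of the centres.

**Lemma 9.** *There is a choice of roles and a set $F$ of at least $up/20$ columns in the centres such that:*

- *(a) each $j\in F$ has at least $r$ rich pools tied to its centre;*
- *(b) each $j\in F$ has at least $n/200$ late cells in usable blocks of free pools;*
- *(c) if $g\in S$ fixes all good rows in guards, then for each centre, $g$ moves good rows in fewer than $r$ of the pools tied to it.*

**Proof:** Choose roles independently. A pool is a guard with probability $1/3$, free with probability $1/3$, and tied to any given centre with probability $1/(3u)$.

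For a fine column in a centre, the count in (a) is binomial with mean at least $q/(300u)\ge2r$. By Chebyshev's inequality, it is below $r$ with probability at most $2/r\le1/8$. Let $F$ be the set of fine columns in centres that satisfy (a). By Markov's inequality, $|F|\ge up/20$ with probability at least $3/4$. By Hoeffding's inequality, a given fine column fails (b) with probability $\exp(-\Omega(n/w))$.

For (c), suppose $g$ moves good rows in exactly $m$ pools. If $m\ge qn^{-1/4}=\Omega(n^{0.7})$, then none of them is a guard with probability $(2/3)^m\le n^{-c-1}$. Otherwise, the probability that $r$ of them are tied to one centre is at most
$$u\binom mr(3u)^{-r}\le n\left(\frac m{ur}\right)^r\le n\left(1200\,n^{-1/4}\right)^r\le n^{1-r/5}\le n^{-c-1}.$$
Condition (c) depends only on the row permutation of $g$, and there are at most $n^c$ of these. So all conditions hold together with positive probability. □

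A *frame* is a 0/1 matrix obtained from $X_0$ by the following two changes.

1. If $P$ is tied to $Q$ and $P\times Q$ is usable, fill this block with ones, except for $p$ zeroes in distinct rows and distinct columns.
2. Refill the clean blocks of the guards so that each row is constant within each block. For every good row $i$ of a guard, require any two rows of that guard to differ in some clean block where row $i$ has an early cell.

Frames exist. With independent fair bits in the second change, each of at most $n^3/2$ requirements fails with probability at most $n^{-4}$. The set of frames is closed under $H$. Let $W_0$ be a frame that is least in its $H$-orbit. By Lemma 8, it is least in its whole class.

**Lemma 10.** *Let $W=W_0^h$, with $h\in H$, agree with $W_0$ on the early cells. If $g\in S$ and $W^g\le W$ on the early cells, then $g$ fixes every column in $F$.*

**Proof:** Comparing the early cells lexicographically, we have
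$$W_0\le W^{\hat g}\le W^g\le W=W_0.$$
So all these matrices agree there. By Lemma 8, $g$ maps every early cell of a clean block to a cell of the same block, and this cell has the same entry in $W$.

Let $i$ be a good row of a guard. Then $g(i)$ lies in the same guard. Rows $i$ and $g(i)$ of $W$ agree in every clean block where row $i$ has an early cell. Since $W$ is a frame, $g(i)=i$.

Now let $j\in F$ lie in the centre $Q$. Let $P$ be rich for $j$ and tied to $Q$, and let $(i,j)$ be the zero of $W$ in column $j$ of $P\times Q$. We claim that this cell is early. Suppose not. Column $j$ has at least $p$ early cells in the block, and the other zeroes of the block occupy only $p-1$ rows. So one of these cells, $(i',j)$, lies in a row with no zero in the block. Rows $i$ and $i'$ of $W$ differ only in column $j$. Exchanging them lowers one early entry and changes no other early entry. This contradicts the minimality of $W_0$.

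As the block is usable, row $i$ is good. Moreover, $(g(i),g(j))$ is a zero of the same block. Hence if $g$ moves $j$, it also moves $i$. By Lemma 9(a), it then moves good rows in at least $r$ pools tied to $Q$. This contradicts Lemma 9(c). □

### 4.3 Counting the solutions

**Proof of Theorem 2:** For each $j\in F$, choose a late cell of column $j$ in a usable block of a free pool, using no row twice. Set these cells of $W_0$ to 1, and call them *marks*. The *signature* of the marked matrix assigns to each $j\in F$ the row pool of its mark.

We have $|F|\le up\le n/400$. So when the marks are chosen in turn, Lemma 9(b) leaves at least $n/400$ rows available for each one. These rows lie in at least $q/400$ pools. There are therefore at least $(q/400)^{|F|}$ signatures.

Any permutation of a centre, accompanied by the corresponding permutations of the rows matched to it in tied pools, leaves $W_0$ unchanged. So does any permutation of a free pool. The marks lie in distinct rows and columns. Hence two marked matrices with the same number of marks in every block are symmetric.

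The marks lie in at most $uq$ blocks, so these numbers can be chosen in at most
$$\binom{uq+|F|}{|F|}\le\left(\frac{6uq}{|F|}\right)^{|F|}\le\left(\frac{120q}{p}\right)^{|F|}$$
ways. Some class therefore contains marked matrices with at least $(p/48000)^{|F|}$ different signatures.

For each of these signatures, take a marked matrix $Y$ in this class. Let $Z=Y^h$ be least among all $h\in H$ that fix $F$ pointwise. The signature is unchanged. It can be read from $Z$, since the marks are the only cells in free pools where $Z$ differs from $X_0$. So different signatures give different matrices $Z$.

We show that $S$ leaves $Z$. Let $W=W_0^h$, which is entrywise at most $Z$. On the early cells, $W_0\le W\le Z\le Y=W_0$, so all four agree there. Suppose that $Z^g<Z$ for some $g\in S$. Then $W^g\le Z^g\le Z=W$ on the early cells. By Lemma 10, $g$ fixes $F$ pointwise, and so does $\hat g$. By Lemma 8,
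$$Y^{h\hat g}=Z^{\hat g}\le Z^g<Z.$$
This contradicts the choice of $h$.

Finally, $|F|\ge qp/(24000r)=\Omega(n/c)$ and $\log(p/48000)=\Omega(\log n)$, with absolute constants. This gives the stated bound.

The size of $S$ was used only in Lemma 9, and only through the number of row permutations. The row-wise ordering is not transposed in Lemma 6, so the last claim of the theorem follows. □

## 5 The trade-off

We now combine the two bounds.

**Corollary 1.** *Let $n$ be sufficiently large, let $1\le c\le\log n/\log\log n$, and let the domain have at least two values. Over all variable orderings and all sets of at most $n^c$ symmetries, the least maximum residue on $n$ by $n$ matrices is $(n!)^{\Theta(1/c)}$. The implied constants are absolute.*

**Proof:** The lower bound is Theorem 2. If $c<6$, sorting the rows takes $n-1$ constraints and leaves at most $n!\le(n!)^{6/c}$ matrices per class. Otherwise, use LocalLex$_k$ with $k=\lfloor c/3\rfloor$. It has at most $(2n)^{2k}\le n^c$ constraints. We have $k\ge c/6$ and $\log(2k)\le\log\log n\le(\log n)/c$. By Theorem 1, its maximum residue is at most $n^{29n/c}\le(n!)^{58/c}$. □

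The complete algorithm of [9] tries all $n!$ row permutations. For each one, it sorts the columns and compares the result row-wise with the original matrix. Each trial thus checks $n!$ lex-leader constraints at once. Nevertheless, a limited number of trials gives the same trade-off.

**Corollary 2.** *Under the assumptions of Corollary 1, restrict this algorithm to a fixed set of at most $n^c$ row permutations. For the best such set, the largest number of matrices accepted in one class is $(n!)^{\Theta(1/c)}$.*

**Proof:** The lower bound is the last claim of Theorem 2. For the upper bound, try the row permutations that occur in the proof of Corollary 1. □

Theorem 2 also applies to any constraints that are implied by at most $n^c$ lex-leader constraints. In particular, SnakeLex is derived from $O(n)$ of them [5]. Its worst case on square matrices is therefore $(n!)^{\Omega(1)}$, whereas the example in [9] is only exponential.

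## 6 Other related work

The closest work after [9] is by Huang and Lee [8]. They introduced the maximum residue and bounded it by $\min(m!,n!)$ for DoubleLex on $m$ by $n$ matrices. They also studied it for SwapNext and SwapAny, which add a few compositions of row and column symmetries to DoubleLex. LocalLex continues this idea. We know of no earlier proof that polynomially many lex-leader constraints attain an arbitrarily small power of $n!$. Nor do we know of an earlier factorial lower bound covering all orderings and all polynomial sets of symmetries.

Yip and Van Hentenryck developed the algorithm of [9] into feasibility checkers for use during search [14]. Narodytska and Walsh proved that finding the least matrix stays NP-hard for the Gray code and snake orderings [12]. Luks and Roy gave groups whose natural complete lex-leader formulas have exponential size [11]. Anders, Brenner and Rattan showed that generating any complete row and column symmetry breaking predicate in polynomial time would put graph isomorphism in coNP [1]. These hardness results concern complete symmetry breaking, and do not count what an incomplete method leaves. For graphs, Codish, Janota and Stuckey evaluate compact partial symmetry breaking experimentally by the average number of solutions per class [2].

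The exponent in Theorem 1 was suggested by a result of Kempe, Pyber and Shalev [10]. They bound the order of a permutation group of degree $n$ by $n^{O(n/k)}$ when every non-identity element moves at least $k\le\log n$ points. The arrangements left by LocalLex need not form a group, and our proof does not use their result. Pinning rows is a form of the individualisation and refinement used in graph isomorphism. The count of (S5) uses Hopcroft's device of omitting the largest subpart [7].

## 7 Conclusions

We have determined the worst case of polynomially many lex-leader constraints on square matrices, up to a constant factor in the exponent. With $n^c$ constraints the optimum is $(n!)^{\Theta(1/c)}$. It is attained by the row-wise ordering and symmetries that move few rows and columns.

The results are asymptotic, and the constants in the lower bound are far too large to say anything about matrices of practical size. That bound assumes one variable ordering shared by all constraints and one value ordering shared by all cells. It does not cover other methods, such as multiset ordering. Larger budgets also remain open. With $n^{\log n}$ constraints, our theorems place the optimum between $2^{\Omega(n)}$ and $2^{O(n\log\log n)}$.
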